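\documentclass[letterpaper,10pt,conference]{ieeeconf}

\usepackage{amsmath,amssymb}
\usepackage{booktabs}
\usepackage[noadjust]{cite}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}

\newcommand{\Ne}{\mathbb{N}}
\newcommand{\Prob}{\mathsf{P}}
\newcommand{\Exp}{\mathsf{E}}
\newcommand{\Alg}{\mathcal{A}}
\newcommand{\Vio}{\mathcal{V}}
\newcommand{\vb}{\mathbf{b}}
\newcommand{\vn}{\mathbf{n}}
\newcommand{\vy}{\mathbf{y}}
\newcommand{\vz}{\mathbf{z}}

\title{\LARGE\bf Hereditary PAC Learnability of Scenario Decision Algorithms:\\ A Necessary and Sufficient Condition}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
We study which scenario decision algorithms are Probably Approximately Correct (PAC).
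Berger and Jungers showed that the classical sufficient conditions are not necessary, and that their own necessary condition, a finite dVC dimension, is not sufficient.
We close this gap for \emph{hereditary} guarantees, which remain valid when known constraints are added to the sample.
Under the standard assumptions of stability, permutation invariance and non-degeneracy (bounded degeneracy is enough), we prove that an algorithm is hereditarily PAC if and only if its dVC dimension stays bounded when known constraints are added.
The same condition characterizes the algorithms that are PAC conditionally on every sufficiently sampled event.
It follows that any nontrivial hereditary guarantee implies a polynomially decaying risk for the same algorithm.
Such algorithms can return exponentially many decisions, so the usual counting arguments do not apply, and we use a Ramsey-theoretic argument instead.
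Counterexamples show that none of the three assumptions can be removed.
Finally, we prove that without heredity, no dimension witnessed by finitely many constraints characterizes the PAC property.
\end{abstract}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{INTRODUCTION}

A scenario decision algorithm receives $N$ random constraints and returns a decision that satisfies them~\cite{cc06,cg08}.
The quality of this decision is measured by its \emph{risk}, the probability that it violates a new random constraint.
The algorithm is \emph{PAC} if a sample size that does not depend on the distribution makes the risk small with high confidence.
Knowing which algorithms have this property amounts to knowing when the scenario approach admits an a priori guarantee.

Two sufficient conditions are classical: a finite VC dimension~\cite{atc09}, and a compression of bounded size~\cite{c10,mpl15}.
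Berger and Jungers~\cite{bj25} showed that neither is necessary.
They introduced the \emph{dVC dimension}, which is the largest size of a set of constraints among which the algorithm satisfies only those that it has seen.
They proved that PAC algorithms have finite dVC dimension, refuted the converse, and set the goal of a complete characterization.

In their counterexample to the converse, the dVC dimension becomes infinite as soon as one particular constraint is present.
This suggests taking the supremum of the dVC dimension over all finite sets of constraints supplied in advance.
We call this supremum the \emph{hereditary dVC dimension}.
Likewise, we call an algorithm \emph{hereditarily PAC} if one sample size works whichever constraints are supplied in advance.
This requirement is natural, since design problems usually mix known and sampled constraints.
The guarantees derived from the VC dimension, or from a bound on the number of support constraints, all meet it.

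Our main contribution is that \emph{an algorithm is hereditarily PAC if and only if its hereditary dVC dimension is finite} (Section~\ref{sec:main}).
This holds for stable, permutation-invariant algorithms of bounded degeneracy, which include all convex scenario programs with unique solutions and all non-degenerate nonconvex ones.
For these algorithms, memorizing arbitrarily large sets is thus the only obstruction to a hereditary guarantee, just as shattering is the only obstruction in binary classification.
Our second contribution is to show that the form of this result is forced: each assumption is needed, and the plain PAC property has no characterization by a finitely witnessed dimension (Section~\ref{sec:sharp}).
See Table~\ref{tab:results}.

\begin{table}
\centering
\begin{tabular}{@{}lll@{}}
\toprule
Assumptions & Result & Section \\
\midrule
All three & Hereditarily PAC $\Leftrightarrow h<\infty$ & \ref{sec:main} \\
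One removed & $h\leq2$ and not PAC is possible & \ref{sec:assumptions} \\
All three & $2^{d-3}$ samples may be needed if $h\leq d$ & \ref{sec:exponential} \\
All three & No dimension characterizes plain PAC & \ref{sec:nodimension} \\
\bottomrule
\end{tabular}
\caption{Overview. Here $h$ is the hereditary dVC dimension. The three assumptions are stability, permutation invariance and bounded degeneracy.}
\label{tab:results}
\end{table}

\subsection{Connections with the Literature}

The closest work is~\cite{bj25}, whose necessity argument gives the easy direction of our theorem.
A different line of work bounds the risk in terms of the number of constraints needed to reproduce the decision~\cite{cg18,gc22,cg23,gc25}, and sharp bounds of this type were recently obtained in~\cite{c26a,c26b}.
That number is either observed on the sample or assumed to be bounded.
Under our condition, it can be as large as the sample (Section~\ref{sec:example}).

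Stable permutation-invariant algorithms induce the violator spaces of~\cite{gmrs08}, and the non-degenerate ones correspond to partitions of the Boolean cube into subcubes~\cite{bg11}.
Adding known constraints is analogous to the oblivious monotone adversary of~\cite{lps26}, which was studied for classes of finite VC dimension.
Our impossibility result follows the approach used for other learning problems in~\cite{bhmsy19,lb23,hmpsw26}.

The proof of the main theorem borrows several ideas: the leave-one-out count of~\cite{gw01}, the box argument of~\cite{e64}, recursively defined words as in~\cite{z84}, and a homogeneous grid as in~\cite{s88}.
Proposition~\ref{pro:row} resembles the colorful Helly theorem that Holmsen and Lee~\cite{hl21} derive from a bounded Radon number.

\paragraph*{Notation}
We write $[n]=\{1,\ldots,n\}$ and $t_+=\max\{t,0\}$.
The set of finite tuples over $Z$ is $Z^*$, and $\binom{J}{n}$ is the set of $n$-element subsets of $J$.
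For an indexed family $(y_i)$, we put $y_I=\{y_i:i\in I\}$.

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Scenario Decision Making with Known Constraints}
\label{sec:setting}

We use the framework of~\cite{bj25}.
Let $X$ be a set of decisions and $Z\subseteq2^X$ a set of constraints.
A decision $x$ satisfies $z$ when $x\in z$.
Its risk under a probability measure $\Prob$ on $Z$ is $V_\Prob(x)=\Prob[\{z:x\notin z\}]$.
A \emph{scenario decision algorithm} is a map $\Alg:Z^*\to X$.
We assume that the diagonal of $Z^2$ and the sets $\{(\vz,z)\in Z^N\times Z:\Alg(\vz)\in z\}$ are measurable.
For a tuple $\vb\in Z^*$ of known constraints, we define the algorithm $\Alg_\vb(\vz)=\Alg(\vb,\vz)$.

\begin{definition}\label{def:pac}
The algorithm $\Alg$ is \emph{PAC} if for all $\epsilon,\beta\in(0,1)$ there is an integer $N_\circ\geq1$ such that
\begin{equation}\label{eq:pac}
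\Prob^N[\{\vz:V_\Prob(\Alg(\vz))>\epsilon\}]\leq\beta
\end{equation}
for all $\Prob$ and all $N\geq N_\circ$.
It is \emph{hereditarily PAC} if all the algorithms $\Alg_\vb$ are PAC with the same $N_\circ(\epsilon,\beta)$.
\end{definition}

A related requirement, which involves only i.i.d.\ samples, is that the decision be safe in any given operating mode that is sampled often enough.

\begin{definition}
The algorithm $\Alg$ is \emph{conditionally PAC} if for all $\epsilon,\beta\in(0,1)$ there is an integer $N_\circ\geq1$ such that
\[
\Prob^N[\{\vz:V_{\Prob[\cdot|G]}(\Alg(\vz))>\epsilon\}]\leq\beta
\]
for all $\Prob$, $N$ and measurable $G\subseteq Z$ with $N\Prob[G]\geq N_\circ$.
\end{definition}

\subsection{Regular Algorithms}

\begin{definition}
The algorithm $\Alg$ is \emph{consistent} if $\Alg(\vz)$ satisfies every entry of $\vz$.
It is \emph{stable} if $\Alg(\vz)\in z$ implies $\Alg(\vz,z)=\Alg(\vz)$.
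It is \emph{regular} if it is consistent, stable, and invariant under permutations of its input.
\end{definition}

These are the usual axioms of scenario theory~\cite{gc22,gc25}.
They hold whenever $\Alg$ returns the first feasible decision in a fixed total order, as in convex or nonconvex scenario optimization.

For a regular algorithm, a repeated constraint can be moved to the end and dropped, so the decision depends only on the set of input constraints.
We then write $\Alg(S)$ and $\Alg_B$ for finite sets $S,B\subseteq Z$, and we let
\[
\Vio(S)=\{z\in Z:\Alg(S)\notin z\}.
\]
Consistency gives $S\cap\Vio(S)=\emptyset$.
Repeated use of stability gives, for finite $T$,
\begin{equation}\label{eq:stable}
T\cap\Vio(S)=\emptyset\quad\Longrightarrow\quad\Alg(S\cup T)=\Alg(S).
\end{equation}

\subsection{Bounded Degeneracy}

Let $\Alg$ be regular.
A constraint $z\in S$ is a \emph{support constraint} of $S$ if $z\in\Vio(S\setminus\{z\})$.
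The set $S$ is \emph{non-degenerate} if its support constraints alone yield the decision $\Alg(S)$, and $\Alg$ is non-degenerate if all finite sets are.
This assumption is common~\cite{c10,cg18,gc22}, but we need less.

\begin{definition}\label{def:tie}
A \emph{$k$-fold tie} consists of a finite set $B\subseteq Z$ and pairs of constraints $u_l\neq v_l$, $l\in[k]$, such that, as $(w_1,\ldots,w_k)$ ranges over $\prod_l\{u_l,v_l\}$,
(i) the decision $\Alg(B\cup w_{[k]})$ is constant, and
(ii) $w_l\in\Vio(B\cup w_{[k]\setminus\{l\}})$ for all $l$.
The \emph{degeneracy order} $g(\Alg)$ is the supremum of the $k\geq0$ for which a $k$-fold tie exists.
We say that $\Alg$ has \emph{bounded degeneracy} if $g(\Alg)<\infty$.
\end{definition}

\begin{remark}\label{rem:tie}
By (ii), $g(\Alg)$ is at most the largest number of support constraints.
Hence $g(\Alg)\leq n$ for convex programs in $\mathbb{R}^n$ with unique solutions~\cite{cc06}.

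Moreover, $g(\Alg)=0$ if $\Alg$ is non-degenerate.
Indeed, a tie with $k\geq1$ contains a $1$-fold tie $(B,u,v)$.
The support constraints of $S=B\cup\{u,v\}$ then form a subset $S'$ of $B$.
If $\Alg(S')=\Alg(S)$, then~\eqref{eq:stable} gives $\Alg(B)=\Alg(S)$, which contradicts $u\in\Vio(B)$.
So $S$ is degenerate.
\end{remark}

\subsection{The Hereditary dVC Dimension}

Following~\cite{bj25}, a set $Y\subseteq Z$ is \emph{shattered} by $\Alg$ if, for each $\vz\in Y^*$, the members of $Y$ satisfied by $\Alg(\vz)$ are exactly the entries of $\vz$.
The dVC dimension is the supremum of the sizes of finite shattered sets.

\begin{definition}
The \emph{hereditary dVC dimension} $h(\Alg)$ is the supremum over $\vb\in Z^*$ of the dVC dimension of $\Alg_\vb$.
\end{definition}

For a regular algorithm, $h(\Alg)$ is at most the VC dimension of its range and at most the largest number of support constraints.
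We will use the bound $h(\Alg)\leq d$ in the following form.
For every finite $B\subseteq Z$ and all $y_1,\ldots,y_{d+1}\in Z$,
\begin{equation}\label{eq:dim}
\exists\,i\in[d+1],\ I\subseteq[d+1]\setminus\{i\}:\quad y_i\notin\Vio(B\cup y_I).
\end{equation}
For distinct $y_i$, this says that they are not shattered by $\Alg_B$.
Otherwise it follows from consistency.

\begin{example}[Tree algorithms]\label{exa:tree}
Let $\Omega$ be countable and $X=2^\Omega$.
Identify $\omega\in\Omega$ with the constraint $\{x:\omega\in x\}$, so that $Z=\Omega$.
Take a finite or infinite binary tree whose nodes query whether an element of $\Omega$ is present in the input, with no query repeated along a path.
The associated algorithm follows the answers, and returns $\Omega$ minus the elements that were queried and found absent.

Adding a satisfied constraint does not change the path, so the algorithm is regular.
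The support constraints are the elements queried and found present.
They reproduce the path, so the algorithm is non-degenerate.
It is also a scenario optimization algorithm: if ``absent'' branches are drawn to the left, it selects the leftmost path whose decision is feasible.
If $Y$ is shattered by $\Alg_B$, then each $y\in Y$ is queried on every input $B\cup I$ with $I\subseteq Y$.
\end{example}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{A Finite Hereditary dVC Dimension Is Necessary and Sufficient}
\label{sec:main}

\begin{theorem}\label{thm:main}
Let $\Alg$ be a regular scenario decision algorithm of bounded degeneracy.
The following are equivalent:
\begin{itemize}
\item[(i)] $h(\Alg)<\infty$.
\item[(ii)] $\Alg$ is hereditarily PAC.
\item[(iii)] $\Alg$ is conditionally PAC.
\item[(iv)] For \emph{some} $\epsilon,\beta\in(0,1)$ and \emph{some} $N$, all the algorithms $\Alg_B$ satisfy~\eqref{eq:pac} for all $\Prob$.
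\item[(v)] There are $C,c>0$ such that, for all $B$, $\Prob$ and $N\geq1$,
\begin{equation}\label{eq:rate}
\Exp_{\vz\sim\Prob^N}[V_\Prob(\Alg_B(\vz))]\leq CN^{-c}.
\end{equation}
\end{itemize}
If $h(\Alg)\leq d$ and $g(\Alg)\leq d$, then $C$ and $c$ can be chosen depending only on $d$.
\end{theorem}

In particular, $(C/(\epsilon\beta))^{1/c}$ samples suffice in Definition~\ref{def:pac}.

The substance of the theorem is the implication (i)$\Rightarrow$(v).
To prove it, we introduce configurations of constraints called \emph{ladders}.
We show that a finite dimension bounds their height (Subsections~\ref{sec:row} and~\ref{sec:ladder}), whereas a large risk produces high ladders (Subsection~\ref{sec:random}).
The other implications are proved in Subsection~\ref{sec:easy}.

The only external result that we need is the \emph{product Ramsey theorem}~\cite[\S5.1]{grs90}.
Given positive integers $k,q,n_1,\ldots,n_k$ and a finite set of colors, there is $M$ such that every coloring of $\prod_{l=1}^k\binom{[M]}{n_l}$ is constant on $\prod_{l=1}^k\binom{J_l}{n_l}$ for some $q$-element sets $J_l\subseteq[M]$.
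The case $k=1$ is Ramsey's theorem.

Until Subsection~\ref{sec:easy}, $\Alg$ is regular, $d\geq1$, $h(\Alg)\leq d$ and $g(\Alg)\leq d$.

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\subsection{Satisfying a Whole Row of Unseen Constraints}
\label{sec:row}

Consider an array $\vy=(y_{r,a})\in Z^{m\times K}$.
A \emph{selection} is a possibly empty set of positions, with at most one in each row.
Inside $\Alg$ or $\Vio$, a selection stands for the constraints at these positions.
Property~\eqref{eq:dim} yields a decision that satisfies one constraint that it was not given.
We first strengthen this to a whole row.

\begin{proposition}\label{pro:row}
For every $K$ there is $m=m(d,K)$ with the following property.
For all finite $B\subseteq Z$ and $\vy\in Z^{m\times K}$, there are a row $r$ and a selection $T$ avoiding row $r$ such that $\Alg(B\cup T)$ satisfies $y_{r,1},\ldots,y_{r,K}$.
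\end{proposition}

\begin{proof}
Define words over the alphabet $[K]$ by letting $\pi_0$ be empty and
\[
\pi_j=(\pi_{j-1}\pi_{j-1}\,j)^d\,\pi_{j-1}\pi_{j-1},\qquad j\in[K].
\]
The word $\pi_j$ uses only letters from $[j]$.
Put $\ell=2|\pi_K|+1$.

\emph{Step 1: reduction to words.}
For each $n\leq\ell$, color the set of rows $r_1<\cdots<r_n$ by the truth values of all the statements
\[
y_{r_i,a_i}\in\Vio(B\cup\{y_{r_{i'},a_{i'}}:i'\neq i\}),
\]
where $i\in[n]$ and $(a_1,\ldots,a_n)\in[K]^n$.
If $m$ is large enough, $\ell$ applications of Ramsey's theorem give $\ell$ rows on which all these colorings are constant.
We discard the other rows.

A selection spells a word, namely its list of columns in the order of the rows.
Given words $\alpha,\omega$ with $|\alpha\omega|<\ell$, take a selection $T$ spelling $\alpha\omega$ that leaves a row $r$ free between the rows of $\alpha$ and those of $\omega$.
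Let
\[
D(\alpha|\omega)=\{a\in[K]:y_{r,a}\notin\Vio(B\cup T)\}.
\]
As the colorings are constant, this set does not depend on the choice of $T$ and $r$.

Suppose that all letters of a word $\gamma$ belong to $D(\alpha|\omega)$, and that $|\alpha\gamma\omega|<\ell$.
By~\eqref{eq:stable}, a selection spelling $\alpha\gamma\omega$ gives the same decision as its part spelling $\alpha\omega$.
This yields two rules:
\begin{itemize}
\item[(a)] If $\gamma=\gamma_1\gamma_2$, then $D(\alpha\gamma_1|\gamma_2\omega)=D(\alpha|\omega)$.
\item[(b)] At a cut located in $\alpha$ or in $\omega$, the words $\alpha\gamma\omega$ and $\alpha\omega$ have the same set $D$.
\end{itemize}

\emph{Step 2: induction on the alphabet.}
We claim that
\begin{equation}\label{eq:words}
[j]\subseteq D(\alpha\pi_j|\pi_j\omega)\quad\text{whenever }|\alpha\pi_j\pi_j\omega|<\ell.
\end{equation}
This is trivial for $j=0$.
Assume it for $j-1$, and write $\pi=\pi_{j-1}$ and $\theta=\pi\pi$.
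None of the words used below is longer than $\alpha\pi_j\pi_j\omega$.

Take a selection spelling $\alpha(\theta j)^{d+1}\theta\omega$.
Apply~\eqref{eq:dim} to the $d+1$ displayed occurrences of $j$, with all other selected constraints added to $B$.
We obtain
\[
j\in D(\alpha\lambda|\mu\omega),
\]
where $\lambda=\theta e_1\theta\cdots e_{i-1}\theta$ and $\mu=\theta e_{i+1}\theta\cdots e_{d+1}\theta$ for some $i$, and each $e_{i'}$ is either $j$ or empty.

An empty $e_{i'}$ leaves a factor $\theta\theta=\pi\theta\pi$ in $\lambda$ or in $\mu$.
The middle $\theta$ is a word over $[j-1]$ inserted between two copies of $\pi$.
By the induction hypothesis and rule~(b), it can be deleted without changing $D(\alpha\lambda|\mu\omega)$.
We may therefore assume that $\lambda=\theta(j\theta)^p$ and $\mu=(\theta j)^{p'}\theta$, with $p,p'\leq d$.

Now $\lambda$ ends with $\pi$ and $\mu$ begins with $\pi$.
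So $D(\alpha\lambda|\mu\omega)$ contains $[j-1]$ as well as $j$.
Apply rule~(a) with $\gamma_1=(j\theta)^{d-p}$ and $\gamma_2=(\theta j)^{d-p'}$.
Since $\lambda\gamma_1=\gamma_2\mu=\pi_j$, this proves~\eqref{eq:words}.

Taking $j=K$ and $\alpha,\omega$ empty gives $D(\pi_K|\pi_K)=[K]$, which is the assertion.
\end{proof}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\subsection{Ladders}
\label{sec:ladder}

\begin{definition}
A \emph{ladder of height $s\geq0$} is a triple $(S,\vy,w)$, with $S\subseteq Z$ finite, $\vy\in Z^{s\times2d}$ and $w\in Z$, such that:
\begin{itemize}
\item[(L1)] $w\in\Vio(S\cup T)$ for every selection $T$ of $\vy$.
\item[(L2)] For every $r\in[s]$ and every selection $T$ from the rows before $r$, there is a set $U$ of positions in row $r$ such that $\Alg(S\cup T\cup U)$ satisfies $w$ and all entries of the rows after $r$.
\end{itemize}
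\end{definition}

A ladder of height $0$ is simply a set $S$ together with a constraint $w\in\Vio(S)$.

\begin{proposition}\label{pro:noladder}
There is no ladder of height $m(d,2d)$.
\end{proposition}

\begin{proof}
Suppose that $(S,\vy,w)$ is one.
Proposition~\ref{pro:row} gives a row $r$, a selection $T$ before it and a selection $T'$ after it, such that $\Alg(S\cup T\cup T')$ satisfies all of row $r$.
Let $U$ be given by (L2) for $(r,T)$.
Applying~\eqref{eq:stable} twice,
\begin{align*}
\Alg(S\cup T\cup T')&=\Alg(S\cup T\cup T'\cup U)\\
&=\Alg(S\cup T\cup U).
\end{align*}
The first decision violates $w$ by (L1), while the last satisfies $w$ by (L2).
\end{proof}

A ladder can be extended if it has many candidates for $w$, each of which remains violated when another is added.

\begin{proposition}\label{pro:extend}
For every $s$ there is $q=q(d,s)\geq2d+1$ with the following property.
Suppose that $(S,\vy,w_a)$ is a ladder of height $s$ for each $a\in[q]$, and that
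\begin{equation}\label{eq:free}
w_b\in\Vio(S\cup T\cup\{w_a\})
\end{equation}
for all $a\neq b$ and all selections $T$ of $\vy$.
Then we obtain a ladder of height $s+1$ with the same $S$ by appending $2d$ of the $w_a$ to $\vy$ as a last row, and taking another one as $w$.
\end{proposition}

\begin{proof}
For each $a$, fix a map $(r,T)\mapsto U$ witnessing (L2) for $(S,\vy,w_a)$.
The number of possible maps depends only on $d$ and $s$.
By the pigeonhole principle, we may pass to a large set of indices that share the same map.

Consider indices $a_1<\cdots<a_{d+1}$ and a selection $T$.
By~\eqref{eq:dim}, there is a rank $i(T)\in[d+1]$ such that $w_{a_{i(T)}}$ is satisfied by $\Alg(S\cup T\cup w_I)$ for some subset $I$ of the other $d$ indices.
Color $\{a_1,\ldots,a_{d+1}\}$ by the map $T\mapsto i(T)$.
If $q$ is large enough, Ramsey's theorem gives $2d+1$ indices on which this coloring is constant.
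Let $w$ be the constraint with the middle index, and let the other $2d$ form the new row.

Condition (L1) follows from the old (L1) and from~\eqref{eq:free}.
Condition (L2) for $r\leq s$ holds because the witnesses are shared.
For $r=s+1$ and a given $T$, take the $d+1$ consecutive chosen indices among which the middle index has rank $i(T)$.
The corresponding subset $I$ provides $U$.
\end{proof}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\subsection{Large Risk Produces High Ladders}
\label{sec:random}

Fix $\Prob$ and $N$.
Draw $N$ constraints forming $S$, the entries of $\vy\in Z^{s\times2d}$, and $w$, all independently from $\Prob$.
Let $p_s$ be the probability that $(S,\vy,w)$ is a ladder.
Then $p_0$ is the expected risk of $\Alg$ with $N$ samples.

\begin{proposition}\label{pro:step}
For every $s$ there are $k$ and $M$, depending only on $d$ and $s$, such that for all $\Prob$ and all $N\geq k$,
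\begin{equation}\label{eq:step}
\Bigl(p_s^k-\frac{k^2}{N}\Bigr)_+^{M^k}\leq kM^{k+2d}\,p_{s+1}+\frac{kM^2}{N}.
\end{equation}
\end{proposition}

\begin{proof}
Let $L=(2d+1)^s$ be the number of selections of an $s\times2d$ array.
Put $k=2dL+1$ and $q=q(d,s)$.
The integer $M$ is fixed in Step~3.

\emph{Step 1: $k$ simultaneous ladders.}
Draw $\vy$ and $z_1,\ldots,z_{N+1}$ independently.
Call $i\in[N+1]$ \emph{marked} if $(z_{[N+1]\setminus\{i\}},\vy,z_i)$ is a ladder.
The fraction $\xi$ of marked indices has mean $p_s$, so $\Exp[\xi^k]\geq p_s^k$.
Now $\Exp[\xi^k]$ is the probability that $k$ independent uniform indices are all marked, and these indices fail to be distinct with probability at most $k^2/N$.
By exchangeability, the indices $1,\ldots,k$ are all marked with a probability
\[
\rho\geq(p_s^k-k^2/N)_+.
\]

\emph{Step 2: a grid of ladders.}
Keep $\vy$ and $B=\{z_{k+1},\ldots,z_{N+1}\}$.
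For each $l\in[k]$, replace $z_l$ by a \emph{group} of $M$ independent samples $w_{l,1},\ldots,w_{l,M}$.
An \emph{$l$-transversal} $R$ is a choice of one sample from each group other than the $l$th.
Let $F$ be the event that
\begin{equation}\label{eq:grid}
(B\cup R,\vy,w_{l,a})\text{ is a ladder}
\end{equation}
for all $l\in[k]$, all $a\in[M]$ and all $l$-transversals $R$.

Thus $F$ says that the event of Step~1 holds for all $M^k$ choices of one sample per group.
Suppose that one variable of an event is replaced by $M$ independent copies, and that the event is required for each copy.
Conditioning on the other variables and applying Jensen's inequality shows that the new probability is at least the $M$th power of the old one.
Doing this for $l=1,\ldots,k$ in turn gives $\Pr[F]\geq\rho^{M^k}$.

We also need the samples within a group to be distinct.
Fix $l$, $a\neq b$, and an $l$-transversal $R$.
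On $F$, (L1) and consistency imply that $w_{l,a}$ differs from the $N$ samples forming $B\cup R$.
By exchangeability, the probability that $w_{l,a}$ equals $w_{l,b}$ but none of these $N$ samples is at most $1/(N+1)$.
Hence the event $F'$ that $F$ holds and no group contains a repetition satisfies
\begin{equation}\label{eq:lower}
\Pr[F']\geq\rho^{M^k}-kM^2/N.
\end{equation}

\emph{Step 3: a homogeneous subgrid.}
Fix an outcome in $F'$.
For a given $l$, color each pair $(\{a<b\},R)$, where $R$ is an $l$-transversal, by the truth values of
\begin{equation}\label{eq:bits}
\begin{aligned}
w_{l,a}&\in\Vio(B\cup R\cup T\cup\{w_{l,b}\}),\\
w_{l,b}&\in\Vio(B\cup R\cup T\cup\{w_{l,a}\}),
\end{aligned}
\end{equation}
for all $L$ selections $T$ of $\vy$.
There are $4^L$ colors.
Apply the product Ramsey theorem once for each $l$, with $n_l=2$ and $n_{l'}=1$ for $l'\neq l$.
For a suitable $M=M(d,s)$, this shrinks every group to $q$ samples, in such a way that the truth values in~\eqref{eq:bits} depend only on $l$ and $T$.
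Call $l$ \emph{free}, \emph{ordered} or \emph{tied} for $T$ according to whether two, one or none of the statements in~\eqref{eq:bits} hold.

\emph{Step 4: some group is free for all $T$.}
Fix $T$, and let $\Lambda$ be the set of groups ordered for $T$.
Let $B'$ consist of $B\cup T$ and one retained sample from each group outside $\Lambda$.
For $l\in\Lambda$, take two retained samples.
Name them $u_l$ and $v_l$ so that, in~\eqref{eq:bits}, $u_l$ is violated after $v_l$ is added and $v_l$ is satisfied after $u_l$ is added.
For $I\subseteq\Lambda$, the decision
\[
x_I=\Alg(B'\cup u_I\cup v_{\Lambda\setminus I})
\]
then satisfies $v_l$ for $l\in I$ and violates $u_l$ for $l\in\Lambda\setminus I$.
By~\eqref{eq:stable}, $x_I=\Alg(B'\cup v_\Lambda\cup u_I)$.
Consequently
\[
u_l\in\Vio\bigl((B'\cup v_\Lambda)\cup u_I\bigr)\quad\text{for all }I\subseteq\Lambda,\ l\in\Lambda\setminus I,
\]
and~\eqref{eq:dim} gives $|\Lambda|\leq d$.

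Next let $\Lambda$ be the set of groups tied for $T$.
Define $B'$ in the same way, and take two retained samples $u_l\neq v_l$ for each $l\in\Lambda$.
By~\eqref{eq:stable}, adding $u_l$ or $v_l$ to $B\cup R\cup T$ gives the same decision as adding both.
So exchanging $u_l$ and $v_l$ never changes the decision, which is condition~(i) of Definition~\ref{def:tie}.
Condition~(ii) follows from~\eqref{eq:grid} and (L1).
We have a $|\Lambda|$-fold tie, and again $|\Lambda|\leq d$.

At most $2dL<k$ groups therefore fail to be free for some $T$.
Let $l$ be a group that is free for all $T$.

\emph{Step 5: counting.}
Fix a retained $l$-transversal $R$ and let $S=B\cup R$, which is formed by $N$ samples.
The $q$ retained samples of group $l$ satisfy the hypotheses of Proposition~\ref{pro:extend}.
So $S$, $\vy$ and $2d+1$ samples of group $l$ form a ladder of height $s+1$.
There are at most $k\cdot M^{k-1}\cdot M^{2d+1}$ choices for $l$, for the indices of $R$, and for the ordered indices of these samples.
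Each fixed choice gives a ladder with probability exactly $p_{s+1}$.
Hence $\Pr[F']\leq kM^{k+2d}p_{s+1}$, and~\eqref{eq:lower} yields~\eqref{eq:step}.
\end{proof}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\subsection{Proof of Theorem~\ref{thm:main}}
\label{sec:easy}

\emph{(i)$\Rightarrow$(v).}
Take $d\geq\max\{1,h(\Alg),g(\Alg)\}$.
Each $\Alg_B$ is regular and obeys the same two bounds, so it suffices to treat $B=\emptyset$.
By Proposition~\ref{pro:noladder}, $p_m=0$ for $m=m(d,2d)$.
If $p_{s+1}=O(N^{-c'})$ with $0<c'\leq1$, then~\eqref{eq:step} gives $p_s=O(N^{-c'/(kM^k)})$.
After $m$ steps we reach $p_0\leq CN^{-c}$, with constants depending only on $d$.
Small values of $N$ are covered by increasing $C$.

\emph{(v)$\Rightarrow$(ii)$\Rightarrow$(iv).}
The first implication is Markov's inequality and the second is immediate.

\emph{(iv)$\Rightarrow$(i).}
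We argue as in~\cite{bj25}.
If a finite set $Y$ is shattered by $\Alg_B$ and $\Prob$ is uniform on $Y$, then the risk of $\Alg_B$ is at least $1-N/|Y|$ with probability one.
Hence $|Y|\leq N/(1-\epsilon)$.

\emph{(ii)$\Rightarrow$(iii).}
Let $N_1$ be the hereditary sample size for $(\epsilon,\beta/2)$, and suppose that $N\Prob[G]\geq\max\{2N_1,8/\beta\}$.
By Chebyshev's inequality, fewer than $N_1$ samples fall in $G$ with probability at most $\beta/2$.
Condition on the indices and values of the samples outside $G$, and let $B$ be the set of these values.
The other samples are i.i.d.\ with law $\Prob[\cdot|G]$, so the guarantee for $\Alg_B$ applies.

\emph{(iii)$\Rightarrow$(i).}
Let $N_\circ$ correspond to $\epsilon=\beta=\frac14$, and suppose that some $\Alg_B$ shatters a set $Y$ of size $8N_\circ$.
If $B=\emptyset$, the uniform measure on $G=Y$ with $N=N_\circ$ contradicts (iii).
Otherwise, note that $B\cap Y=\emptyset$.
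Spread mass $N_\circ/N$ uniformly over $G=Y$, and the remaining mass uniformly over $B$.
As $N\to\infty$, with probability at least $\frac34-o(1)$ the sample contains all of $B$ and at most $4N_\circ$ members of $Y$.
The conditional risk is then at least $\frac12$, again contradicting (iii).
\hfill$\blacksquare$

\medskip
Non-degeneracy is usually assumed only with probability one.
Call a pair $(B,\Prob)$ \emph{non-degenerate} if, for every $n$, the set formed by $n$ i.i.d.\ samples from $\Prob$ is almost surely non-degenerate for $\Alg_B$.
In this form, the characterization applies to all regular algorithms.

\begin{corollary}\label{cor:as}
Let $\Alg$ be any regular algorithm.
Then $h(\Alg)<\infty$ if and only if, for all $\epsilon,\beta\in(0,1)$, there is $N_\circ$ such that $\Alg_B$ satisfies~\eqref{eq:pac} for all $N\geq N_\circ$ and all non-degenerate pairs $(B,\Prob)$.
In that case~\eqref{eq:rate} holds for these pairs, with constants depending only on $h(\Alg)$.
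\end{corollary}

\begin{proof}
The bound on $g(\Alg)$ was used only in Step~4 of Proposition~\ref{pro:step}, to exclude ties made of sampled constraints.
By Remark~\ref{rem:tie}, such a tie produces a degenerate subsample, so it occurs with probability zero.
Conversely, the pairs used in (iv)$\Rightarrow$(i) are non-degenerate, since all members of a subset of $Y$ are support constraints for $\Alg_B$.
\end{proof}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Limits of Characterizations by a Dimension}
\label{sec:sharp}

We now show that Theorem~\ref{thm:main} cannot be strengthened in three natural ways: by removing an assumption, by making the sample size polynomial in the dimension, or by dropping heredity.

\subsection{Non-PAC Algorithms with Hereditary dVC Dimension at Most Two}
\label{sec:assumptions}

\begin{proposition}
There are consistent non-PAC algorithms with $h(\Alg)\leq2$ that are
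(a) regular, (b) permutation invariant but not stable, and (c) stable but not permutation invariant.
\end{proposition}

\begin{proof}
(a) Let $X$ be the set of positive integers, identified through binary expansion with the nonzero finitely supported vectors over $\mathbb{F}_2$.
The constraints are the sets $\{x:\langle a,x\rangle=0\}$ with $a$ finitely supported, and $\Alg$ returns the smallest feasible integer.
Let $a$ be uniform on the vectors supported on the lowest $N+1$ bits.
Any $N$ such equations have a nonzero solution supported on these bits.
So the decision is also supported on them, and its risk is $\frac12$.
Hence $\Alg$ is not PAC.

Given $B$, let $x_1<x_2$ be the two smallest feasible decisions, and let $x_3=x_1\oplus x_2$ be their sum over $\mathbb{F}_2$.
Any feasible $x$ whose leading bit is not above that of $x_2$ satisfies $x<x_2$ or $x\oplus x_2<x_2$, and thus belongs to $\{x_1,x_2,x_3\}$.
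These are therefore the three smallest feasible decisions.
A constraint violated by $x_1$ is satisfied by exactly one of $x_2$ and $x_3$, which becomes the decision when that constraint is added.
Among three such constraints, two lead to the same decision, so the three are not shattered by $\Alg_B$.

For (b) and (c), take $X$ and $Z$ as in Example~\ref{exa:tree}, with $\Omega=\Ne$.

(b) On input $(a_1,\ldots,a_n)$, return the $a_i$ together with all integers having the parity of $n$.
Adding any constraint satisfies all those that were violated, so $h(\Alg)\leq1$.

(c) Start from the decision $\emptyset$ and read the input in order.
If $a_n$ is satisfied, keep the current decision.
Otherwise return $a_1,\ldots,a_n$ together with all integers having the parity of $a_n$.
A shattered set cannot contain two integers of equal parity, so $h(\Alg)\leq2$.

In both cases, the risk with $N$ samples from the uniform measure on $[8N]$ is at least $\frac38$.
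\end{proof}

\subsection{Algorithm with Sample Size Exponential in the Dimension}
\label{sec:exponential}

\begin{proposition}
For every $d\geq3$, there are a tree algorithm with $h(\Alg)\leq d$ and a measure $\Prob$ such that the risk exceeds $\frac14$ on every sample of size $N<2^{d-3}$.
\end{proposition}

\begin{proof}
Let $n=2^{d-2}$ and $\Omega=[n]\times\{0,1\}$.
In a complete binary tree with $n$ levels of queries, let each node at level $i$ query $(i,0)$ or $(i,1)$, uniformly and independently.
Fix disjoint $B,Y\subseteq\Omega$ with $|Y|=d+1$.
If $Y$ is shattered by $\Alg_B$, its members lie at distinct levels.
Moreover, the subsets of its first $d$ members lead to $2^d$ distinct nodes, all of which query its last member.
Conditionally on the earlier levels, this has probability at most $2^{-2^d}=16^{-n}$.
There are at most $9^n$ pairs $(B,Y)$, so some tree has $h(\Alg)\leq d$.
Every path makes $n$ queries, so under the uniform measure the risk is at least $(n-N)/(2n)>\frac14$.
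\end{proof}

\subsection{No Dimension Characterizes the Plain PAC Property}
\label{sec:nodimension}

Consider a class of algorithms with common $X$ and $Z$, and a function $\Delta$ from this class to $\Ne\cup\{\infty\}$.
In the spirit of~\cite{bhmsy19,lb23,hmpsw26}, call $\Delta$ \emph{finitely witnessed} if, whenever $\Delta(\Alg)\geq r$ with $r\in\Ne$, there is a finite $Z_0\subseteq Z$ such that $\Delta(\Alg')\geq r$ for every $\Alg'$ in the class that agrees with $\Alg$ on $Z_0^*$.
The VC dimension of the range, the dVC dimension, its hereditary version and the largest number of support constraints are all finitely witnessed.

\begin{theorem}\label{thm:nodimension}
No finitely witnessed function is finite exactly on the PAC algorithms, even within the class of regular non-degenerate algorithms on the spaces $X=2^\Omega$ and $Z=\Omega$ of Example~\ref{exa:tree}, with $\Omega$ countably infinite.
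\end{theorem}

Write $\Omega=\{a_1,a_2,\ldots\}\cup\{b_1,b_2,\ldots\}$.
For a sequence $\vn=(n_m)_{m\geq1}$ of nonnegative integers, let $\Alg^\vn$ be the following tree algorithm.
It queries $a_1,a_2,\ldots$ until it finds an absent element $a_m$, and then queries $b_1,\ldots,b_{n_m}$.

\begin{proposition}\label{pro:coupon}
(a) If $n_m=o(m\ln m)$, then $\Alg^\vn$ is PAC.
(b) If $n_m=\lfloor(m\ln m)/r\rfloor$ for a fixed $r\geq1$ and all large $m$, then $\Alg^\vn$ is not PAC.
\end{proposition}

\begin{proof}
Since the risk lies in $[0,1]$, an algorithm is PAC exactly when its expected risk tends to zero uniformly in $\Prob$.

(a) Let $M$ be the least integer with $M\ln M\geq8N$, so that $M\geq5$.
At least $M/2$ of $a_1,\ldots,a_M$ have mass at most $2/M$.
Each of these is absent from the sample with probability at least
\[
(1-2/M)^N\geq e^{-4N/M}\geq M^{-1/2}.
\]
The absence events are pairwise nonpositively correlated.
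So their count has mean at least $\sqrt M/2$ and variance at most its mean.
By Chebyshev's inequality, all of $a_1,\ldots,a_M$ are present with probability at most $2/\sqrt M$.

Otherwise, every violated constraint is an absent member of $\{a_1,\ldots,a_M,b_1,\ldots,b_\nu\}$, where $\nu=\max_{m\leq M}n_m$.
Since $t(1-t)^N\leq1/N$ on $[0,1]$, the expected risk is at most $2/\sqrt M+(M+\nu)/N$.
This tends to zero, because $M+\nu=o(M\ln M)=o(N)$.

(b) Spread mass $\frac12$ uniformly over $a_1,\ldots,a_{m-1}$ and mass $\frac12$ uniformly over $b_1,\ldots,b_{n_m}$.
Let $N=\lceil4m\ln m\rceil$.
One of $a_1,\ldots,a_{m-1}$ is absent with probability at most $me^{-N/(2m)}\leq1/m$.
If none is absent, all absent members of $\{b_1,\ldots,b_{n_m}\}$ are violated.
The expected risk is thus at least
\[
\frac12\Bigl(1-\frac1{2n_m}\Bigr)^N-\frac1m,
\]
which tends to $\frac12e^{-2r}>0$ as $m\to\infty$.
\end{proof}

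\emph{Proof of Theorem~\ref{thm:nodimension}:}
Suppose that $\Delta$ is such a function.
We build $\vn$ in stages, starting from $m_0=0$.
At stage $r\geq1$, the terms up to index $m_{r-1}$ are fixed.
Continue them provisionally by $n_m=\lfloor(m\ln m)/r\rfloor$.
The resulting algorithm is not PAC, so it has $\Delta\geq r$, with a finite witness $Z_0$.
Choose $m_r>m_{r-1}$ with $a_{m_r}\notin Z_0$.
On $Z_0^*$ the algorithm depends only on $n_1,\ldots,n_{m_r}$, and we fix these terms.

The final sequence satisfies $\Delta(\Alg^\vn)\geq r$ for every $r$.
It also satisfies $n_m\leq(m\ln m)/r$ for all $r$ and all $m>m_{r-1}$.
So $\Alg^\vn$ is PAC by Proposition~\ref{pro:coupon}(a), a contradiction.
\hfill$\blacksquare$

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Example of Application}
\label{sec:example}

Consider the tree algorithm that queries the pairs $(a_1,b_1),(a_2,b_2),\ldots$ in order, and stops after the first pair of which exactly one member is present.

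For $I\subseteq[n]$, the input $\{a_i,b_i:i\in I\}$ never triggers a stop, so the decision satisfies only the input constraints.
Hence the range has infinite VC dimension, and an input of size $2n$ can have $2n$ support constraints.
Moreover, $2n$ constraints generate at least $2^n$ decisions, whereas a compression scheme of capacity $\kappa$ reconstructs at most $(2n+1)^\kappa$ of them.
None of the classical sufficient conditions applies.

The hereditary dVC dimension, however, is easy to bound.
Suppose that a set shattered by $\Alg_B$ contains a member $y$ of one pair and a member $y'$ of a later pair.
On one of the two inputs $B$ and $B\cup\{y\}$, the algorithm stops no later than the pair of $y$.
It then does not query $y'$, a contradiction.
So $h(\Alg)\leq2$, and Theorem~\ref{thm:main} shows that the algorithm is hereditarily and conditionally PAC, with polynomial sample size.

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
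\section{Conclusions}

For regular algorithms of bounded degeneracy, the characterization problem raised in~\cite{bj25} has a two-part answer.
No finitely witnessed dimension characterizes the plain PAC property.
Once the guarantee has to survive known constraints, or to hold in each sufficiently sampled operating mode, the hereditary dVC dimension characterizes it exactly.

Two questions remain open.
First, our exponent $c$ comes from iterated Ramsey numbers, so~\eqref{eq:rate} does not give practical sample sizes.
We do not know whether the expected risk is always $O((\log N)/N)$ for fixed $d$.
Second, we have not characterized hereditarily PAC algorithms of unbounded degeneracy.
The example over $\mathbb{F}_2$ shows that memorization is not the only obstruction for them.

\begin{thebibliography}{99}

\bibitem{cc06}
G.~C. Calafiore and M.~C. Campi, ``The scenario approach to robust control design,'' \emph{IEEE Trans. Autom. Control}, vol.~51, no.~5, 2006.

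\bibitem{cg08}
M.~C. Campi and S.~Garatti, ``The exact feasibility of randomized solutions of uncertain convex programs,'' \emph{SIAM J. Optim.}, vol.~19, no.~3, 2008.

\bibitem{atc09}
T.~Alamo, R.~Tempo, and E.~F. Camacho, ``Randomized strategies for probabilistic solutions of uncertain feasibility and optimization problems,'' \emph{IEEE Trans. Autom. Control}, vol.~54, no.~11, 2009.

\bibitem{c10}
G.~C. Calafiore, ``Random convex programs,'' \emph{SIAM J. Optim.}, vol.~20, no.~6, 2010.

\bibitem{mpl15}
K.~Margellos, M.~Prandini, and J.~Lygeros, ``On the connection between compression learning and scenario based single-stage and cascading optimization problems,'' \emph{IEEE Trans. Autom. Control}, vol.~60, no.~10, 2015.

\bibitem{bj25}
G.~O. Berger and R.~M. Jungers, ``PAC learnability of scenario decision-making algorithms: Necessary conditions and sufficient conditions,'' \emph{IEEE Control Syst. Lett.}, vol.~9, 2025.

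\bibitem{cg18}
M.~C. Campi and S.~Garatti, ``Wait-and-judge scenario optimization,'' \emph{Math. Program.}, vol.~167, 2018.

\bibitem{gc22}
S.~Garatti and M.~C. Campi, ``Risk and complexity in scenario optimization,'' \emph{Math. Program.}, vol.~191, 2022.

\bibitem{cg23}
M.~C. Campi and S.~Garatti, ``Compression, generalization and learning,'' \emph{J. Mach. Learn. Res.}, vol.~24, 2023.

\bibitem{gc25}
S.~Garatti and M.~C. Campi, ``Non-convex scenario optimization,'' \emph{Math. Program.}, vol.~209, 2025.

\bibitem{c26a}
G.~C. Calafiore, ``Exact risk-complexity laws for projective boundaries in scenario optimization and distribution-free certification,'' arXiv:2609.01355, 2026.

\bibitem{c26b}
G.~C. Calafiore, ``Foundations and limits of risk guarantees for scenario decisions,'' arXiv:2612.34351, 2026.

\bibitem{gmrs08}
B.~G\"artner, J.~Matou\v{s}ek, L.~R\"ust, and P.~\v{S}kovro\v{n}, ``Violator spaces: Structure and algorithms,'' \emph{Discrete Appl. Math.}, vol.~156, no.~11, 2008.

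\bibitem{bg11}
Y.~Brise and B.~G\"artner, ``Clarkson's algorithm for violator spaces,'' \emph{Comput. Geom.}, vol.~44, no.~2, 2011.

\bibitem{lps26}
K.~G. Larsen, C.~Pabbaraju, and A.~Shetty, ``Learning with monotone adversarial corruptions,'' 2026.

\bibitem{bhmsy19}
S.~Ben-David, P.~Hrube\v{s}, S.~Moran, A.~Shpilka, and A.~Yehudayoff, ``Learnability can be undecidable,'' \emph{Nature Mach. Intell.}, vol.~1, 2019.

\bibitem{lb23}
T.~Lechner and S.~Ben-David, ``Impossibility of characterizing distribution learning -- a simple solution to a long-standing problem,'' arXiv:2304.08712, 2023.

\bibitem{hmpsw26}
S.~Hanneke, F.~Mansouri, A.~F. Pour, A.~Shaeiri, and K.~Wang, ``PAC learning with multiple correct answers,'' arXiv:2611.05133, 2026.

\bibitem{gw01}
B.~G\"artner and E.~Welzl, ``A simple sampling lemma: Analysis and applications in geometric optimization,'' \emph{Discrete Comput. Geom.}, vol.~25, 2001.

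\bibitem{e64}
P.~Erd\H{o}s, ``On extremal problems of graphs and generalized graphs,'' \emph{Israel J. Math.}, vol.~2, 1964.

\bibitem{z84}
A.~I. Zimin, ``Blocking sets of terms,'' \emph{Math. USSR-Sbornik}, vol.~47, no.~2, 1984.

\bibitem{s88}
S.~Shelah, ``Primitive recursive bounds for van der Waerden numbers,'' \emph{J. Amer. Math. Soc.}, vol.~1, no.~3, 1988.

\bibitem{hl21}
A.~F. Holmsen and D.~Lee, ``Radon numbers and the fractional Helly theorem,'' \emph{Israel J. Math.}, vol.~241, 2021.

\bibitem{grs90}
R.~L. Graham, B.~L. Rothschild, and J.~H. Spencer, \emph{Ramsey Theory}, 2nd~ed. Wiley, 1990.

\end{thebibliography}

\end{document}
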